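# UNIFORM $N$-TERM APPROXIMATION BY DILATED TRANSLATES WITHOUT STABILITY OR REFINABILITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Brudnyĭ's Jackson-type inequality for $N$-term approximation by the functions $\varphi(A^jx-k)$ is proved for every bounded, compactly supported refinable function with a finite mask and an expanding integer matrix $A$. Neither stability nor colorability is required. Refinability itself can be replaced by a Dini condition. For any compactly supported $\varphi$ with modulus of continuity $\omega$, any expanding real matrix $A$, and $0<p<\infty$, the uniform error on the corresponding Besov-type ball is $O\big(N^{-1/p}\{\sum_{i<N}\omega(2^{-i})^{\bar p}\}^{1/\bar p}\big)$, where $\bar p=\max(1,p)$. For every integer $A$ and every $\omega$, this order is attained by a suitable $\varphi$.

## §1. INTRODUCTION

Multiscale expansions are a standard means of describing functions with localized singularities, and their usefulness depends on how well a long expansion can be replaced by a short one. When the error is measured in $L_q$ with $q<\infty$, it suffices to keep the largest terms. In the uniform norm this recipe fails, because many small terms of different scales may pile up at one point. Their combined effect must then be reproduced by a few terms with new coefficients. The usual tool for this is a scaling equation, which rewrites coarse terms at a finer scale.

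We consider the library of functions $\varphi_{jk}(x):=\varphi(A^jx-k)$, $j\in\mathbb Z$, $k\in\mathbb Z^n$, where $A$ is an expanding matrix. Let $0<p<q\le\infty$ and $\frac sn=\frac1p-\frac1q$, with $p\le 1$ if $q=\infty$. The main theorem of Brudnyĭ's paper [B, Theorem 3.1] provides, for $f=\sum c_{jk}\varphi_{jk}$, an $N$-term linear combination $f_N$ such that

$$\|f-f_N\|_q\le CN^{-\frac sn}\Big\{\sum_{j,k}\big(|\det A|^{-\frac jq}|c_{jk}|\big)^p\Big\}^{\frac1p}.\tag{1.1}$$

There $A$ has integer entries, and $\varphi$ is a bounded refinable function with a finite mask that has two further properties. It is *stable*: the $L_\infty$-norm of $\sum\lambda_k\varphi(x-k)$ is equivalent to $\sup|\lambda_k|$. It is also *colorable*: certain self-affine sets containing the supports of the $\varphi_{jk}$ split into finitely many families, in each of which any two sets are nested or essentially disjoint.

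We show that both properties can be omitted. We also cover the case $q=\infty$, $p>1$, where the $\ell_p$-norms of the separate levels have to be summed with exponent $1$. Moreover, the scaling equation is not needed if $\varphi$ has a little continuity. For an arbitrary expanding real matrix $A$, inequality (1.1) holds with $q=\infty$ for every compactly supported $\varphi$ whose modulus of continuity $\omega$ satisfies

$$\int_0^1\frac{\omega(t)}{t}\,dt<\infty .\tag{1.2}$$

In the case $p>1$ it suffices that this hold with $\omega^p$ in place of $\omega$. For integer $A$, these conditions on $\omega$ cannot be weakened, and we find the exact worst-case order of approximation for every $\omega$ and every $p$. Compact support can be relaxed as well: for Hölder functions, decay of order $|x|^{-n-\varepsilon}$ is enough.

Our approximant uses no functions other than those present in the given expansion. It is obtained by multiplying the terms by nonnegative numbers, all but $N$ of which vanish. These numbers solve one system of $O(N)$ linear equations.

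Inequalities of type (1.1) go back to [DJP] for $q<\infty$, to [DPY] for $q=\infty$, and to [BI] for $B$-splines. For $q<\infty$, it is known that refinability is inessential; see, e.g., [KP, BN]. We treat that case only for completeness. For $q=\infty$, the closest results known to us are [B] and the paper [DP] by Dahmen and Petrushev, whose algorithm captures all rates of best uniform $N$-term approximation in a general multiresolution setting. Both rely on nested spaces with stable bases. For kernels that are not refinable, Hangelbroek and Ron [HR] obtained the uniform rate $N^{-s/n}$ by Gaussians with free centers and widths; see also [HL]. Their Besov space has the third index $(1+s/n)^{-1}$, which is smaller than the index $\min(1,p)$ used here. Another approach is to replace $L_\infty$ by $BMO$, as in [IP].

Several ingredients of the proof are borrowed. Cutting a tree into pieces of small cost comes from [BS, BI, B]. The use of Carathéodory's theorem to reduce the number of nodes while preserving finitely many moments is classical in cubature theory [Tc], and it was combined with partitions into pieces of small mass in [BL]. The distribution of terms among the levels for $p>1$ is similar to that in [HR, §4].

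In §2 we fix the notation and describe the admissible generators. The results are stated in §3, and §4 contains the combinatorial tools. The uniform estimate is proved in §§5–7, with the algorithm described in §6. The remaining proofs, including the lower bound, occupy §8. Some comments are collected in §9.

## §2. PRELIMINARIES

**A. Dilations and cells.** A *dilation* is a real $(n\times n)$-matrix $A$ all of whose eigenvalues have modulus greater than $1$. It is *integral* if its entries are integers. We put $a:=|\det A|$. Since the spectral radius of $A^{-1}$ is less than $1$, we can fix a norm on $\mathbb R^n$ and a number $0<\rho<1$ such that

$$|A^{-1}x|\le\rho|x|\quad(x\in\mathbb R^n),\qquad |k|\ge1\quad(k\in\mathbb Z^n\setminus\{0\}).\tag{2.1}$$

Let $I:=[0,1)^n$ and $r_0:=\sup_{x\in I}|x|$, and let $\lfloor x\rfloor$ be the coordinatewise integer part of $x$.

The elements $v=(j,k)$ of $\mathcal V:=\mathbb Z\times\mathbb Z^n$ are called *vertices*. The *cell* of $v$ is $Q_v:=A^{-j}(k+I)$, and $h(v)=h(Q_v):=j$ is the *height*. The cells of a given height form a partition of $\mathbb R^n$. Cells of different heights need not be nested.

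**B. Generators.** For a measurable $\varphi:\mathbb R^n\to\mathbb R$, we write $\varphi_v=\varphi_{jk}:=\varphi(A^j\cdot-k)$ and

$$\alpha(m):=\|\varphi\|_{L_\infty(m+I)},\qquad \|\varphi\|_*:=\sum_{m\in\mathbb Z^n}\alpha(m)\log(e+|m|).\tag{2.2}$$

We call $\varphi$ *localized* if $\|\varphi\|_*<\infty$. After a change on a null set, $|\varphi|\le\alpha(m)$ everywhere on $m+I$. Consequently,

$$\sum_k|\varphi_{jk}(x)|\le\|\varphi\|_*\qquad\text{for all } j,\ x.\tag{2.3}$$

The next notion takes the place of the scaling equation.

**Definition 2.1.** Let $d\ge0$ be an integer, and let $\gamma=(\gamma_i)_{i\ge0}$ be a nonincreasing sequence of nonnegative numbers. A localized function $\varphi$ is *of type* $(d,\gamma)$ if for every cell $Q$ there is a subspace $W_Q\subset L_\infty(Q)$ of dimension at most $d$ such that

$$\sum_{k\in\mathbb Z^n}\operatorname{dist}_{L_\infty(Q)}\big(\varphi_{h(Q)-i,\,k},\,W_Q\big)\le\gamma_i,\qquad i\ge0.\tag{2.4}$$

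No relation between the spaces $W_Q$ of different cells is assumed.

If $x$ runs over $Q=Q_{(J,l)}$, then the argument $A^{J-i}x-k$ stays in the closed ball $B_{ik}$ of radius $r_0\rho^i$ centered at $A^{-i}l-k$. The radii are at most $r_0$, and for fixed $i$ the centers form a translate of $\mathbb Z^n$. Hence

$$\sum_k\|\varphi_{J-i,k}\|_{L_\infty(Q)}\le C(A)\|\varphi\|_*.\tag{2.5}$$

**Example 2.2** (Refinable functions). Let $A$ be integral. Let $\phi^1,\dots,\phi^r$ be bounded and compactly supported, and suppose that each of them is a finite linear combination of the functions $\phi^\nu(Ax-k)$. For $r=1$, this is a *refinable function with a finite mask*. Denote by $V_j$ the space of all sums $\sum_{\nu,k}b_{\nu k}\phi^\nu_{jk}$ with arbitrary coefficients. These sums are locally finite, and $V_j\subset V_{j+1}$.

Every localized $\varphi\in V_{j_0}$, $j_0\ge0$, is of type $(d,\gamma)$ with $\gamma_i=0$ for $i\ge j_0$. Indeed, let $W_Q$ be the restriction of $V_{h(Q)}$ to $Q$. Its dimension is bounded uniformly in $Q$, because the supports are compact. For $i\ge j_0$ we have $\varphi_{h(Q)-i,k}\in V_{h(Q)}$, and for $i<j_0$ we use (2.5).

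By a *modulus of continuity* we mean a continuous, nondecreasing, subadditive function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(\lambda t)\le(1+\lambda)\omega(t)$. We write $\varphi\in H^\omega$ if $|\varphi(x)-\varphi(y)|\le\omega(|x-y|)$ for all $x,y$.

**Example 2.3** (Continuous functions). Let $\varphi\in H^\omega$ be compactly supported, and let $W_Q$ consist of the constants. For each $i$, only boundedly many balls $B_{ik}$ meet the support. So $\varphi$ is of type $(1,\gamma)$ with $\gamma_i=C\omega(r_0\rho^i)$, where $C$ depends on $A$ and the support.

**Example 2.4** (Noncompact support). Suppose that, for some $\beta,\varepsilon>0$,

$$|\varphi(x)-\varphi(y)|\le C|x-y|^\beta,\qquad|\varphi(x)|\le C(1+|x|)^{-n-\varepsilon}.\tag{2.6}$$

Then $\varphi$ is localized. Choose $0<\vartheta<1$ with $(1-\vartheta)(n+\varepsilon)>n$. A weighted geometric mean of the two bounds shows that the oscillation of $\varphi$ on $B_{ik}$ is at most

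$$C\rho^{i\beta\vartheta}\big(1+|A^{-i}l-k|\big)^{-(1-\vartheta)(n+\varepsilon)}.$$

Summing over $k$, we see that $\varphi$ is of type $(1,\gamma)$ with $\gamma_i=C\rho^{i\beta\vartheta}$.

**C. $B(\varphi)$-spaces.** Let $0<p<q\le\infty$. Throughout,

$$\frac sn:=\frac1p-\frac1q,\qquad\bar p:=\max(1,p).$$

For a family $c=(c_{jk})$, put $c_j:=(c_{jk})_{k\in\mathbb Z^n}$ and

$$|c|_{pq}:=\Big\{\sum_j\big(a^{-\frac jq}\|c_j\|_{\ell_p}\big)^\theta\Big\}^{\frac1\theta},\qquad\theta:=\begin{cases}p&\text{if }q<\infty,\\ \min(1,p)&\text{if }q=\infty.\end{cases}\tag{2.7}$$

Let $\varphi$ be localized and belong to $L_q$; the latter is automatic for $q\ge1$. If $|c|_{pq}<\infty$, then $\sum c_v\varphi_v$ converges absolutely almost everywhere and unconditionally in $L_q$. This follows from (2.3) for $q=\infty$ and from Subsection 8A for $q<\infty$. We denote the space of such sums by $B_{pq}(\varphi)$ and let $\|f\|_{B_{pq}(\varphi)}$ be the infimum of $|c|_{pq}$ over all expansions of $f$.

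In the range of parameters of [B], we have $\theta=p$. The space $B^s_p(\varphi)$ of that paper is defined by the same expression up to a constant factor, with the additional requirement that the series converge in $L_p$. Hence it embeds continuously in $B_{pq}(\varphi)$.

Finally, $\mathcal L_\varphi(N)$ is the set of all linear combinations of at most $N$ functions $\varphi_v$, and

$$\mathcal E_N(f;L_q):=\inf\{\|f-f_N\|_q: f_N\in\mathcal L_\varphi(N)\}.$$

## §3. FORMULATION OF THE MAIN RESULTS

Assume that

(i) $A$ is a dilation, not necessarily integral, and $\varphi\in L_q$ is localized;

(ii) $0<p<q\le\infty$, and $f=\sum c_v\varphi_v$ with $|c|_{pq}<\infty$.

**Theorem 3.1.** *For each $N\ge1$ there are numbers $t_v\ge0$, at most $N$ of which are nonzero, such that $f_N:=\sum t_vc_v\varphi_v$ has the following properties.*

(a) *If $q=\infty$ and $\varphi$ is of type $(d,\gamma)$, then*

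$$\|f-f_N\|_\infty\le C\big(\|\varphi\|_*+\Gamma_p(N)\big)N^{-\frac1p}|c|_{p\infty},\qquad\Gamma_p(N):=\Big\{\sum_{i=0}^{N-1}\gamma_i^{\bar p}\Big\}^{\frac1{\bar p}},\tag{3.1}$$

*where $C=C(A,d,p)$.*

(b) *If $q<\infty$, then*

$$\|f-f_N\|_q\le C(A,p,q)\big(\|\varphi\|_*+\|\varphi\|_q\big)N^{-\frac sn}|c|_{pq}.$$

The first consequence contains [B, Theorem 3.1].

**Corollary 3.2.** *Let $A$ be integral, and let $\varphi$ be any bounded, compactly supported refinable function with a finite mask. Then, for all $0<p<q\le\infty$,*

$$\mathcal E_N(f;L_q)\le CN^{-\frac sn}\|f\|_{B_{pq}(\varphi)},\qquad f\in B_{pq}(\varphi),\ N\ge1,\tag{3.2}$$

*with $C$ independent of $f$ and $N$. The same is true for every localized $\varphi\in L_q$ as in Example 2.2.*

For instance, this applies to all box splines with integer directions spanning $\mathbb R^n$, whether or not their translates are stable.

The second consequence involves no scaling equation. Put

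$$\Omega_p(N):=\Big\{\sum_{i=0}^{N-1}\omega(2^{-i})^{\bar p}\Big\}^{\frac1{\bar p}}.$$

**Corollary 3.3.** *Let $A$ be an arbitrary dilation, and let $0<p<\infty$.*

(a) *If $\varphi\in H^\omega$ is compactly supported, then*

$$\mathcal E_N(f;L_\infty)\le C\,\Omega_p(N)N^{-\frac1p}\|f\|_{B_{p\infty}(\varphi)},\tag{3.3}$$

*where $C$ depends only on $A$, $p$, and the support of $\varphi$.*

(b) *If $\varphi$ satisfies (2.6), then (3.2) holds with $q=\infty$.*

The factor $\Omega_p(N)$ cannot be reduced, even though $\mathcal E_N$ allows arbitrary terms of the library and arbitrary coefficients.

**Theorem 3.4.** *Let $A$ be an integral dilation and $\omega$ a modulus of continuity. There is a compactly supported $\varphi\in H^\omega$ with the following property. For every $0<p<\infty$ and every $N\ge1$, some finite sum $f=\sum c_v\varphi_v$ with $|c|_{p\infty}=1$ satisfies*

$$\mathcal E_N(f;L_\infty)\ge C(A,p)^{-1}\,\Omega_p(N)N^{-\frac1p}.$$

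**Corollary 3.5.** *Let $A$ be integral, and let $0<p<\infty$. Inequality (3.2) with $q=\infty$ holds for all compactly supported $\varphi\in H^\omega$ if and only if*

$$\int_0^1\omega(t)^{\bar p}\,\frac{dt}t<\infty.\tag{3.4}$$

*Remark 3.6.* It is essential in Theorem 3.1(a) that the coefficients may be changed. Let $\varphi$ be continuous with $\varphi(0)\ne0$, and let $f:=\frac1{2N}\sum_{j=1}^{2N}\varphi_{j0}$, so that $|c|_{1\infty}=1$. Every $N$-term subsum differs from $f$ at the origin by at least $|\varphi(0)|/2$.

## §4. AUXILIARY RESULTS

**A. The forest of vertices.** We define the *parent* of $v=(j,k)$ by

$$\pi v:=(j-1,\lfloor A^{-1}k\rfloor).$$

This makes $\mathcal V$ a forest, independent of $\varphi$. We denote by $D(v)$ the set consisting of $v$ and all its descendants.

Put $r(x,v):=|A^jx-k|$. By (2.1), $r(x,\pi v)\le\rho\, r(x,v)+r_0$, whence

$$r(x,\pi^iv)\le\rho^i r(x,v)+\frac{r_0}{1-\rho}.\tag{4.1}$$

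We say that $v$ is *near* $x$ if $r(x,v)\le1+r_0/(1-\rho)$. A bounded set contains boundedly many lattice points, uniformly under translations. So there is an integer $M=M(A)\ge1$ with the following properties.

(F1) Each vertex has at most $M$ children.

(F2) For each $x$, at most $M$ vertices of a given height are near $x$.

(F3) For each $v$, the set $\{x: v\text{ is near }x\}$ meets at most $M$ cells of height $h(v)$.

**B. Partition into blocks.** Let $S\subset\mathcal V$ be finite. We denote by $\beta_S(v)$ the first element of $S$ in the sequence $v,\pi v,\pi^2v,\dots$, and put $\beta_S(v):=\infty$ if there is none. The sets

$$P_\sigma:=\{v\notin S:\beta_S(v)=\sigma\},\qquad\sigma\in S\cup\{\infty\},$$

are called the *$S$-blocks*. They form a partition of $\mathcal V\setminus S$, and some of them may be empty.

**Lemma 4.1.** *Let $c$ be a finitely supported family, $\|c\|_1:=\sum|c_v|$, and let $K\ge1$ be an integer. There is a set $S\subset\mathcal V$ with $\#S\le2K$ such that*

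(a) $\sum_{v\in P}|c_v|\le M\|c\|_1/K$ *for every $S$-block $P$;*

(b) *whenever $D(u)\cap S\neq\emptyset$, there is a vertex $u^*\in D(u)\cap S$ with $D(u)\cap S\subset D(u^*)$.*

*Proof.* Give each vertex $v$ the weight $|c_v|$. Call $v$ *heavy* if the current weight of $D(v)$ exceeds $\|c\|_1/K$. As long as heavy vertices exist, choose one of maximal height, call it $\sigma_i$ at the $i$th step, and set all weights in $D(\sigma_i)$ equal to zero. The process stops after fewer than $K$ steps. Since weights only decrease, $h(\sigma_1)\ge h(\sigma_2)\ge\cdots$. Let $S_0:=\{\sigma_i\}$.

We first check (a) for $S_0$. Let $v$ lie in the block of $\sigma_i$. Then $v\notin D(\sigma_{i'})$ for $i'<i$, since otherwise $\sigma_{i'}$ would precede $\sigma_i$ in the sequence $v,\pi v,\dots$. So this block still has its original weight when $\sigma_i$ is chosen. At that moment no child of $\sigma_i$ is heavy, and (F1) gives the required bound.

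The block $P_\infty$ keeps its weight to the end, when no vertex is heavy. By (4.1), for all sufficiently negative $j$, every vertex in the support of $c$ has an ancestor of height $j$ that is near $0$. By (F2), this support is covered by at most $M$ sets $D(w)$. This gives the bound for $P_\infty$.

Now let $S_1$ be the set of vertices having at least two children $w$ with $D(w)\cap S_0\ne\emptyset$, and put $S:=S_0\cup S_1$. To count $S_1$, add the paths $\{\sigma_i,\pi\sigma_i,\dots\}$ one at a time. Each path creates at most one new element of $S_1$, namely the vertex where it first meets the earlier paths. Hence $\#S\le2K$. Every $S$-block lies in an $S_0$-block, so (a) remains true.

Finally, a set $D(w)$ meets $S$ if and only if it meets $S_0$. Suppose $D(u)$ meets $S$. If $u\in S$, take $u^*:=u$. Otherwise $u\notin S_1$, so exactly one child $w$ of $u$ has $D(w)\cap S\neq\emptyset$, and $D(w)\cap S=D(u)\cap S$. We replace $u$ by $w$ and repeat. Since $S$ is finite, this descent ends at the required vertex. $\square$

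**C. The fine scales.** The following estimate is what allows us to dispense with colorings.

**Lemma 4.2.** *Let $\varphi$ be localized, and let the finite set $S$ have property* (b) *of Lemma 4.1. Suppose that a family $(e_v)$ vanishes on $S$ and that $\sum_{v\in P}|e_v|\le\delta$ for every $S$-block $P$. If no vertex of $S$ of height greater than $J\in\mathbb Z$ is near $x$, then*

$$\sum_{h(v)>J}|e_v\varphi_v(x)|\le C(A)\,\delta\,\|\varphi\|_*.$$

*Proof.* For $m\in\mathbb Z^n$, put $v_j(m):=(j,\lfloor A^jx\rfloor-m)$. Every vertex of height $j$ has this form for exactly one $m$, and $|\varphi_{v_j(m)}(x)|\le\alpha(m)$. Let $L=L(m)$ be the least positive integer with $\rho^L(r_0+|m|)\le1$. Then $L\le C(A)\log(e+|m|)$. In view of (2.2), it suffices to prove that, for each $m$,

$$\sum_{j>J}|e_{v_j(m)}|\le3ML\delta.\tag{4.2}$$

Fix $m$ and write $v_j:=v_j(m)$. Since $r(x,v_j)\le r_0+|m|$, inequality (4.1) shows that

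$$\pi^iv_j\ \text{ is near }x\ \text{ for all } i\ge L.\tag{4.3}$$

Each term in (4.2) is at most $\delta$. Thus the indices $J<j\le J+L$ contribute at most $L\delta$. For $j>J+L$, the ancestor $u$ of $v_j$ of height $J+1$ is near $x$ by (4.3). By (F2), there are at most $M$ such vertices $u$. We fix one of them and divide the corresponding indices $j$ into two groups.

In the first group, the path from $v_j$ to $u$, endpoints included, does not meet $S$. All these $v_j$ lie in the block containing $u$. Together they contribute at most $\delta$.

In the second group, the path meets $S$. By property (b), it then contains $u^*$. The vertex $u^*\in S$ has height greater than $J$, so it is not near $x$. By (4.3), $u^*=\pi^iv_j$ with $0\le i<L$. Hence $j=h(u^*)+i$ takes at most $L$ values, and this group contributes at most $L\delta$.

The total is at most $(L+M(1+L))\delta\le3ML\delta$. $\square$

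## §5. REDUCING THEOREM 3.1(a) TO A SPECIAL CASE

The special case concerns finite sums.

**Proposition 5.1.** *Let $\varphi$ be of type $(d,\gamma)$, let $c$ be finitely supported, and put $\mu_j:=\max_k|c_{jk}|$ and $C_0:=5+2M(d+1)$. For every integer $K\ge1$ there are numbers $t_v\ge0$, at most $C_0K$ of which are nonzero, such that*

$$\Big\|\sum_v(1-t_v)c_v\varphi_v\Big\|_\infty\le C(A)\|\varphi\|_*\frac{\|c\|_1}K+2\sup_{J\in\mathbb Z}\sum_{i\ge0}\gamma_i\mu_{J-i}.\tag{5.1}$$

Let us deduce Theorem 3.1(a). We may assume that $|c|_{p\infty}=1$. Put $K:=\lfloor N/(C_0+1)\rfloor$. If $K=0$, we take $f_N:=0$ and use the bound $\|f\|_\infty\le\|\varphi\|_*$, which follows from (2.3).

Let $K\ge1$ and $\varepsilon:=K^{-1/p}$. We shall split $c$ into three families $c^1,c^2,c^3$ with disjoint supports such that $c^1$ has at most $K$ nonzero entries, $c^2$ is finitely supported, and

$$\|c^2\|_1\le K\varepsilon,\qquad\sum_j\sup_k|c^3_{jk}|\le2\varepsilon.\tag{5.2}$$

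In addition, the sequence $\mu_j:=\max_k|c^2_{jk}|$ will satisfy

$$\|\mu\|_{\ell_{\bar p'}}\le\varepsilon,\qquad\|\mu\|_{\ell_1}\le K^{\frac1{\bar p}}\varepsilon,\tag{5.3}$$

where $\bar p'$ is the exponent conjugate to $\bar p$.

**A. The case $p\le1$.** Here $\sum|c_v|^p=1$. Let $c^1$ consist of the entries with $|c_v|>\varepsilon$. There are at most $K$ of them. The moduli of the other entries have sum at most $\varepsilon^{1-p}=K\varepsilon$. We place finitely many of these entries in $c^2$, so that the remainder $c^3$ satisfies $\|c^3\|_1\le\varepsilon$. Then (5.2) and (5.3) hold.

**B. The case $p>1$.** Put $\lambda_j:=\|c_j\|_{\ell_p}$, so that $\sum\lambda_j=1$. Let $c^1$ consist of the entries with $|c_{jk}|>\varepsilon\lambda_j^{1/p'}$. By Chebyshev's inequality, at most $K\lambda_j$ of them have height $j$. So there are at most $K$ in all.

Choose $j_1$ with $\sum_{|j|>j_1}\lambda_j\le\varepsilon$. Among the other entries, place in $c^2$ those with $|j|\le j_1$ and $|c_{jk}|>\varepsilon\lambda_j$, and let $c^3$ be the remainder. Then $c^2$ is finitely supported and, whenever $\lambda_j\neq0$,

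$$\sum_k|c^2_{jk}|\le(\varepsilon\lambda_j)^{1-p}\lambda_j^p=K\varepsilon\lambda_j.$$

Also, $\sum_j\sup_k|c_{jk}^3|\le\varepsilon\sum_j\lambda_j+\sum_{|j|>j_1}\lambda_j\le2\varepsilon$. This proves (5.2). Inequalities (5.3) follow from $\mu_j\le\varepsilon\lambda_j^{1/p'}$, $\mu_j\le\lambda_j$, and $K^{1/p}\varepsilon=1$.

**C. Completion of the reduction.** We take $t_v:=1$ on the support of $c^1$, choose $t_v$ on the support of $c^2$ by Proposition 5.1, and put $t_v:=0$ elsewhere. This gives at most $(C_0+1)K\le N$ terms.

By (2.3) and (5.2), discarding $c^3$ causes an error of at most $2\varepsilon\|\varphi\|_*$. The first term in (5.1), applied to $c^2$, is at most $C\varepsilon\|\varphi\|_*$. For the second term, we split the sum at $i=K$ and use Hölder's inequality, (5.3), and the monotonicity of $\gamma$:

$$\sum_{i\ge0}\gamma_i\mu_{J-i}\le\Gamma_p(K)\,\varepsilon+\gamma_KK^{\frac1{\bar p}}\varepsilon\le2\Gamma_p(K)\,\varepsilon.$$

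Since $\Gamma_p(K)\le\Gamma_p(N)$ and $\varepsilon\le CN^{-1/p}$, inequality (3.1) follows. $\square$

## §6. APPROXIMATION ALGORITHM

The *input* consists of a finitely supported family $c$ and an integer $K\ge1$. In this section and the next, sums over $v$ are taken over the support of $c$.

**A. Control cells.** Let $S$ be given by Lemma 4.1. A cell $Q$ is called a *control cell* if some vertex $\sigma\in S$ with $h(\sigma)=h(Q)$ is near some point of $Q$. By (F3), there are at most $2MK$ control cells.

For each control cell $Q$ and each $v$ with $h(v)\le h(Q)$, we choose a best approximation $w_{v,Q}\in W_Q$ to $\varphi_v$ in $L_\infty(Q)$, and put

$$\Delta_{v,Q}:=\|\varphi_v-w_{v,Q}\|_{L_\infty(Q)}.$$

**B. The linear system.** We impose the following equations on the unknowns $t_v$, $v\in\operatorname{supp}c$:

$$t_v=1\qquad\text{for } v\in S\cap\operatorname{supp}c;\tag{6.1}$$

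$$\sum_{v\in P}(1-t_v)|c_v|=0\qquad\text{for each } S\text{-block } P;\tag{6.2}$$

$$\sum_{h(v)\le h(Q)}(1-t_v)c_v\,w_{v,Q}=0\qquad\text{for each control cell }Q;\tag{6.3}$$

$$\sum_{h(v)\le h(Q)}(1-t_v)|c_v|\,\Delta_{v,Q}=0\qquad\text{for each control cell }Q.\tag{6.4}$$

Each equation (6.3) is an identity in $W_Q$, and so amounts to at most $d$ scalar equations. The total number of scalar equations is therefore at most

$$2K+(2K+1)+2MK(d+1)\le C_0K.$$

**C. Elimination.** The system has the nonnegative solution $t\equiv1$. Suppose that a nonnegative solution $t$ has more than $C_0K$ nonzero entries. The corresponding columns of the system are linearly dependent. Hence the homogeneous system has a nonzero solution $z$ supported on these entries, and we may assume that $z$ has a positive entry. With

$$\lambda:=\min\{t_v/z_v:z_v>0\},$$

the vector $t-\lambda z$ is a nonnegative solution with smaller support. This is the usual proof of Carathéodory's theorem.

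After finitely many such steps we obtain the *output*: a nonnegative solution of (6.1)–(6.4) with at most $C_0K$ nonzero entries. Outside the support of $c$ we put $t_v:=0$.

## §7. PROOF OF THE SPECIAL CASE

We show that the output satisfies (5.1). Put $e_v:=(1-t_v)c_v$. Since $t_v\ge0$,

$$|e_v|\le(1+t_v)|c_v|.\tag{7.1}$$

By (6.1), the family $e$ vanishes on $S$. By (7.1), (6.2), and Lemma 4.1(a), every $S$-block $P$ satisfies

$$\sum_{v\in P}|e_v|\le2\sum_{v\in P}|c_v|\le\frac{2M\|c\|_1}K=:\delta.$$

Let $x\in\mathbb R^n$. If no vertex of $S$ is near $x$, we apply Lemma 4.2 with $J$ less than all heights in the support of $c$. This bounds $|\sum e_v\varphi_v(x)|$ by the first term of (5.1).

Otherwise, let $J$ be the greatest height of a vertex of $S$ near $x$. Lemma 4.2 bounds the sum over $h(v)>J$ by the first term of (5.1). The cell $Q$ of height $J$ containing $x$ is a control cell. Applying (6.3), (7.1), (6.4), and (2.4) in turn, we obtain, almost everywhere on $Q$,

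$$\begin{aligned}\Big|\sum_{h(v)\le J}e_v\varphi_v\Big|&=\Big|\sum_{h(v)\le J}e_v(\varphi_v-w_{v,Q})\Big|\le\sum_{h(v)\le J}(1+t_v)|c_v|\Delta_{v,Q}\\&=2\sum_{h(v)\le J}|c_v|\Delta_{v,Q}\le2\sum_{i\ge0}\gamma_i\mu_{J-i}.\end{aligned}$$

There are finitely many control cells, so the exceptional points form a null set. This proves Proposition 5.1 and, with it, Theorem 3.1(a). $\square$

## §8. PROOFS OF THE REMAINING RESULTS

**A. Theorem 3.1(b).** We follow the standard thresholding argument; cf. [DJP, T]. For each finite set $\Lambda\subset\mathcal V$,

$$\Big\|\sum_{v\in\Lambda}a^{\frac{h(v)}q}|\varphi_v|\Big\|_q\le C\big(\|\varphi\|_*+\|\varphi\|_q\big)(\#\Lambda)^{\frac1q}.\tag{8.1}$$

For $q\le1$, this follows from the subadditivity of $\|\cdot\|_q^q$. For $q>1$, we use the inequality $|\varphi_{jk}|\le\sum_m\alpha(m)\mathbf 1_{Q_{(j,k+m)}}$. A point lies in only one cell of each height. So, for fixed $m$, summation of a geometric series gives

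$$\sum_{(j,k)\in\Lambda}a^{\frac jq}\mathbf 1_{Q_{(j,k+m)}}\le\frac1{1-a^{-1/q}}\Big\{\sum_{(j,k)\in\Lambda}a^j\mathbf 1_{Q_{(j,k+m)}}\Big\}^{\frac1q}.$$

The expression in braces has integral $\#\Lambda$. Minkowski's inequality in $m$ now yields (8.1).

Let $|c|_{pq}=1$, and arrange the nonzero numbers $a^{-h(v)/q}|c_v|$ in nonincreasing order. The $i$th of them is at most $i^{-1/p}$. We keep the first $N$ terms. By (8.1), the sum of the moduli of the terms with $2^\nu N<i\le2^{\nu+1}N$ has $L_q$-norm at most

$$C(\|\varphi\|_*+\|\varphi\|_q)(2^\nu N)^{-\frac sn}.$$

Summation over $\nu\ge0$, using the subadditivity of $\|\cdot\|_q^{\min(1,q)}$, proves both the convergence of the series and the estimate. $\square$

**B. The corollaries.** Let $0<\vartheta_1,\vartheta_2<1$, and choose $\nu\in\mathbb N$ with $\vartheta_1^\nu\le\vartheta_2$. Then $\omega(\vartheta_1^i)\le\omega(\vartheta_2^{\lfloor i/\nu\rfloor})$, whence

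$$\sum_{i=0}^{N-1}\omega(\vartheta_1^i)^{\bar p}\le\nu\sum_{i=0}^{N-1}\omega(\vartheta_2^i)^{\bar p}.\tag{8.2}$$

Corollaries 3.2 and 3.3(b) follow from Theorem 3.1, because $\Gamma_p(N)$ is bounded in Examples 2.2 and 2.4. In Example 2.3 we have $\Gamma_p(N)\le C\Omega_p(N)$ by (8.2). Moreover, $\|\varphi\|_*\le C\omega(1)\le C\Omega_p(N)$, since $\varphi$ vanishes outside a ball. This gives Corollary 3.3(a). Finally, (3.4) is equivalent to the boundedness of $\Omega_p(N)$, so Corollary 3.5 follows from (3.3) and Theorem 3.4. $\square$

**C. Theorem 3.4.** We construct a Cantor set on which the entire library can be evaluated explicitly.

*Step 1: the Cantor set.* Since $A$ is integral and $a>1$, there is $k_0\in\mathbb Z^n\setminus A\mathbb Z^n$. Put

$$z:=A^{-1}k_0\notin\mathbb Z^n,\qquad k_\nu:=k_0+\nu Ak_0,\quad\nu=0,1,2,3.$$

The $k_\nu$ are distinct integer vectors, and $A^{-1}k_\nu=z+\nu k_0$.

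For $i\ge2$ we have $A^{-i}k_\nu\notin z+\mathbb Z^n$. Indeed, otherwise multiplication by $A^{i-1}$ would give $A^{-1}k_\nu\in\mathbb Z^n$. Since $A^{-i}k_\nu\to0\notin z+\mathbb Z^n$, there is $0<\eta\le\frac14$ with

$$\operatorname{dist}(A^{-i}k_\nu,\ z+\mathbb Z^n)\ge4\eta,\qquad i\ge2,\quad0\le\nu\le3.\tag{8.3}$$

Choose $\kappa\in\mathbb N$ with $\max_\nu|k_\nu|\sum_{l\ge1}\rho^{\kappa l}\le\eta$, and put $b:=\|A\|^\kappa>1$. For an infinite word $\xi=\xi_1\xi_2\ldots$ in the letters $0,1,2,3$, define

$$y(\xi):=\sum_{l\ge1}A^{-\kappa l}k_{\xi_l},\qquad x(\xi):=z+A^{-1}y(\xi).$$

Then $|y(\xi)|\le\eta$ and $|x(\xi)-z|\le\eta$. We write $\xi|l$ for the prefix of length $l$, and $\tau$ for the deletion of the first letter.

If $\xi$ and $\xi'$ first differ at position $l$, then $|A^{\kappa l}(y(\xi)-y(\xi'))|\ge1-2\eta\ge\frac12$. Consequently,

$$|x(\xi)-x(\xi')|\ge\tfrac12b^{-l-1}.\tag{8.4}$$

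*Step 2: the generator.* Let $g(\xi)\in\{0,1,\dots,\infty\}$ be the length of the longest prefix of $\xi$ consisting of the letters $0,1$. Put $\operatorname{sg}(2):=1$, $\operatorname{sg}(3):=-1$, and $\operatorname{sg}(0)=\operatorname{sg}(1):=0$. With $\omega_g:=\omega(b^{-2g})$, define

$$\Phi(\xi):=\begin{cases}\omega_g\operatorname{sg}(\xi_{2g+1})&\text{if }1\le g=g(\xi)<\infty,\\0&\text{otherwise.}\end{cases}$$

Suppose that $\xi$ and $\xi'$ first differ at position $l$. If $2g(\xi)+1<l$ or $2g(\xi')+1<l$, then $g(\xi)=g(\xi')$ and $\Phi(\xi)=\Phi(\xi')$. Otherwise, by (8.4),

$$|\Phi(\xi)-\Phi(\xi')|\le2\omega(b^{1-l})\le2(1+2b^2)\,\omega(|x(\xi)-x(\xi')|).$$

Put $\varphi(x(\xi)):=\Phi(\xi)$, and $\varphi(x):=0$ for $|x-z|\ge2\eta$. The two sets used here are at distance at least $\eta$, and $|\Phi|\le\omega(1)\le(1+\eta^{-1})\omega(\eta)$. So on their union $X$ we have

$$|\varphi(x)-\varphi(x')|\le C_1\omega(|x-x'|),\qquad C_1=C_1(A).$$

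McShane's formula $\varphi(x):=\inf_{x'\in X}\{\varphi(x')+C_1\omega(|x-x'|)\}$ (see [M]) extends $\varphi$ to $\mathbb R^n$ and preserves this inequality. It suffices to prove the lower bound for this $\varphi$, since $\varphi/C_1$ is then the required function.

*Step 3: values of the library.* Given $j\in\mathbb Z$, let $l$ be the least positive integer with $\kappa l>j$, and put $i:=\kappa l-j$. Then

$$A^jy(\xi)=\sum_{r=1}^{l-1}A^{j-\kappa r}k_{\xi_r}+A^{-i}k_{\xi_l}+A^{-i}y(\tau^l\xi),$$

and the sum over $r$ is an integer vector.

If $i\ge2$, then by (8.3) this point is at distance at least $3\eta$ from $z+\mathbb Z^n$. Hence all $\varphi_{jk}$ vanish at $y(\xi)$.

If $i=1$, then $A^jy(\xi)=k(\xi|l)+x(\tau^l\xi)$, where $k(\xi|l)\in\mathbb Z^n$ depends only on the prefix $\xi|l$. For $k\ne k(\xi|l)$ we have $|A^jy(\xi)-k-z|\ge1-\eta\ge3\eta$, so that $\varphi_{jk}(y(\xi))=0$.

For a finite word $u$ of length $l\ge1$, put $v(u):=(\kappa l-1,k(u))$. The map $u\mapsto v(u)$ is injective: append the same infinite tail to two words of equal length and use the injectivity of $y$. We have shown that every finite sum $F=\sum e_v\varphi_v$ satisfies

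$$F(y(\xi))=\sum_{l\ge1}e_{v(\xi|l)}\,\Phi(\tau^l\xi).$$

Now take $\xi=u\zeta$, where $u\in\{0,1\}^J$ and $\zeta$ is an infinite word in the letters $2,3$. Then $\Phi(\tau^l\xi)=\omega_{J-l}\operatorname{sg}(\zeta_{J-l+1})$ for $1\le l<J$, and $\Phi(\tau^l\xi)=0$ for $l\ge J$. The signs can be prescribed independently, and $F$ is continuous. Therefore

$$\|F\|_\infty\ge\sum_{l=1}^{J-1}\omega_{J-l}\,|e_{v(u|l)}|\qquad\text{for all }J\ge1,\ u\in\{0,1\}^J.\tag{8.5}$$

*Step 4: the case $p\le1$.* Let $v_l$ be the vertex of the word consisting of $l$ zeros, and put

$$f:=(2N)^{-\frac1p}\sum_{l=1}^{2N}\varphi_{v_l}.$$

Then $|c|_{p\infty}=1$. Any $f_N\in\mathcal L_\varphi(N)$ omits at least $N$ of these $2N$ vertices. We apply (8.5) to $F=f-f_N$ and to the zero words of lengths $J=1,\dots,3N$, and add the resulting inequalities. Each omitted vertex occurs with all the weights $\omega_1,\dots,\omega_N$. Hence

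$$\|f-f_N\|_\infty\ge\frac13(2N)^{-\frac1p}\sum_{g=1}^N\omega_g.\tag{8.6}$$

*Step 5: the case $p>1$.* Put $T:=\sum_{g=1}^N\omega_g^p$ and $\lambda_g:=\omega_g^p/T$. Let $n'_g$ be the least number of the form $2^\nu$, $\nu\ge0$, with $n_g'\ge12N\lambda_g$, and put

$$n_g:=\max_{1\le r\le g}2^{r-g}n'_r,\qquad1\le g\le N.$$

The sequence $n'_g$ is nonincreasing, and $n'_g\le1+24N\lambda_g$. Consequently, the $n_g$ are integral powers of two, and

$$n_g\ge12N\lambda_g,\qquad n_g/n_{g+1}\in\{1,2\},\qquad\sum_gn_g\le2\sum_gn'_g\le50N.\tag{8.7}$$

Choose $J>N$ with $2^{J-N}\ge n_N$, and let $U_N$ be any set of $n_N$ binary words of length $J-N$. For $g=N-1,\dots,1$, form $U_g$ by appending to each word of $U_{g+1}$ the letter $0$ if $n_g=n_{g+1}$, and each of the letters $0,1$ if $n_g=2n_{g+1}$. Form $U_0$ by appending $0$ to each word of $U_1$. For $1\le g\le N$, the set $U_g$ consists of $n_g$ words of length $J-g$, and each of them is a prefix of the fraction $1/n_g$ of the words in $U_0$. Put

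$$f:=\sum_{g=1}^N\lambda_gn_g^{-\frac1p}\sum_{u\in U_g}\varphi_{v(u)}.$$

Then $|c|_{p\infty}=\sum\lambda_g=1$.

Suppose that $f_N\in\mathcal L_\varphi(N)$ uses $m_g$ of the vertices $v(u)$, $u\in U_g$, so that $\sum m_g\le N$. Averaging (8.5) over $u\in U_0$, we get

$$\begin{aligned}\|f-f_N\|_\infty&\ge\sum_g\omega_g\lambda_gn_g^{-\frac1p}\Big(1-\frac{m_g}{n_g}\Big)\\&=T^{\frac1p}\Big\{\sum_g\lambda_g\Big(\frac{n_g}{\lambda_g}\Big)^{-\frac1p}-\sum_gm_g\Big(\frac{\lambda_g}{n_g}\Big)^{1+\frac1p}\Big\}.\end{aligned}$$

By Jensen's inequality for the convex function $t^{-1/p}$ and by (8.7), the first sum in braces is at least

$$\Big(\sum_gn_g\Big)^{-\frac1p}\ge(50N)^{-\frac1p}\ge\frac{12}{50}(12N)^{-\frac1p}.$$

By (8.7), the second sum is at most $\frac1{12}(12N)^{-1/p}$. Thus

$$\|f-f_N\|_\infty\ge\frac1{100}N^{-\frac1p}\Big\{\sum_{g=1}^N\omega_g^p\Big\}^{\frac1p}.\tag{8.8}$$

Finally, $\omega_g\ge(1+b^2)^{-1}\omega(b^{-2(g-1)})$. Together with (8.2), this shows that the right-hand sides of (8.6) and (8.8) are at least $C(A,p)^{-1}\Omega_p(N)N^{-1/p}$. $\square$

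## §9. CONCLUDING REMARKS

**A. Summability of the errors.** Let $\varphi$ be of type $(d,\gamma)$ with $\sum\gamma_i<\infty$, let $\sum|c_v|<\infty$, and let $c_1^*\ge c_2^*\ge\cdots$ be the rearrangement of $(|c_v|)$. Keeping the $N$ largest terms and applying Theorem 3.1(a) with $p=1$ to the rest, we obtain

$$\mathcal E_{2N}(f;L_\infty)\le\frac CN\sum_{i>N}c_i^*.$$

For $p<1$, this implies

$$\mathcal E_{2^{\nu+1}}(f;L_\infty)^p\le C2^{-\nu p}\sum_{r\ge\nu}(2^rc^*_{2^r})^p.$$

Multiplying by $2^\nu$, summing over $\nu\ge0$, and using $\mathcal E_1(f;L_\infty)\le\|\varphi\|_*\sum|c_v|$, we arrive at

$$\sum_{N\ge1}\mathcal E_N(f;L_\infty)^p\le C\|f\|^p_{B_{p\infty}(\varphi)}.$$

Thus the uniform case of [B, Corollary 3.2] extends to all these generators.

**B. Several generators.** A library generated by finitely many functions is treated by applying Theorem 3.1 to each generator separately. By Example 2.2, Corollary 3.2 therefore extends to bounded, compactly supported refinable vectors with finite masks.

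**C. Questions left open.** Our argument avoids colorings, so it does not decide the conjecture in [B, §2] that every digraph of a self-affine region is spatially colorable. We do not prove the inverse inequality announced in [B, Remark 3.5]. We also do not know whether the logarithm in (2.2) is necessary, or whether Theorem 3.4 holds for every nonintegral dilation.

## REFERENCES

[B] Yu. Brudnyĭ, *Nonlinear $N$-term approximation by refinable functions*, Algebra i Analiz **16** (2004), no. 1, 163–206; English transl., St. Petersburg Math. J. **16** (2005), no. 1, 143–179.

[BI] Yu. Brudnyĭ and I. Irodova, *Nonlinear spline approximation of functions of several variables and B-spaces*, St. Petersburg Math. J. **4** (1993), no. 4, 667–694.

[BL] J. Bourgain and J. Lindenstrauss, *Distribution of points on spheres and approximation by zonotopes*, Israel J. Math. **64** (1988), 25–31.

[BN] L. Borup and M. Nielsen, *Nonlinear approximation with general wave packets*, Research Report R-2004-05, Aalborg Univ., 2004.

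[BS] M. Birman and M. Solomyak, *Piecewise polynomial approximations of functions of classes $W_p^\alpha$*, Math. USSR-Sb. **2** (1967), 295–317.

[DJP] R. A. DeVore, B. Jawerth, and V. Popov, *Compression of wavelet decompositions*, Amer. J. Math. **114** (1992), 737–785.

[DP] W. Dahmen and P. Petrushev, *"Push-the-Error" algorithm for nonlinear $n$-term approximation*, Constr. Approx. **23** (2006), 261–304.

[DPY] R. A. DeVore, P. Petrushev, and X. M. Yu, *Nonlinear wavelet approximation in the space $C(\mathbb R^d)$*, Progress in Approximation Theory, Springer, New York, 1992, pp. 261–283.

[HL] K. Hamm and J. Ledford, *Regular families of kernels for nonlinear approximation*, arXiv:1606.06676.

[HR] T. Hangelbroek and A. Ron, *Nonlinear approximation using Gaussian kernels*, J. Funct. Anal. **259** (2010), 203–219.

[IP] K. G. Ivanov and P. Petrushev, *Nonlinear approximation of harmonic functions from shifts of the Newtonian kernel in BMO*, arXiv:2502.14680.

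[KP] G. Kyriazis and P. Petrushev, *New bases for Triebel–Lizorkin and Besov spaces*, Trans. Amer. Math. Soc. **354** (2002), 749–776.

[M] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. **40** (1934), 837–842.

[T] V. N. Temlyakov, *The best $m$-term approximation and greedy algorithms*, Adv. Comput. Math. **8** (1998), 249–265.

[Tc] V. Tchakaloff, *Formules de cubatures mécaniques à coefficients non négatifs*, Bull. Sci. Math. (2) **81** (1957), 123–134.
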